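# The Worst-Case Exchange Parameter of Rank-$r$ Matroids Is $\Theta(r/\log r)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Naor, Schwartz and Ward analyzed local search over $d$-exchange systems, which for $d=1$ are the strongly base orderable matroids. We determine how large $d$ must be once strong base orderability is dropped. We construct matroids of rank $r$ that require $d\ge(\ln 2-o(1))\,r/\log_2 r$. We also prove that these examples are optimal up to the factor $\ln 2$: for fixed $k$, every rank-$r$ intersection of $k$ matroids is a $d$-exchange system with $d=(1+o(1))\,r/\log_2 r$.

Local search uses the exchange property only for exchanges that add a bounded number $p$ of elements. For fixed $k$ and fixed $p\ge2$, we show that the worst-case parameter of this weaker property is $r^{1-1/(p-1)}$, up to a factor $O(\log^2 r)$ in either direction.

## 1 Introduction

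Analyses of local search compare a locally optimal set $S$ with an optimal set $T$ by moving elements of $T$ into $S$. Feldman, Naor, Schwartz and Ward [6] isolated a property that reduces this comparison to counting. In a *$d$-exchange system*, each element of $T$ is assigned at most $d$ elements of $S$ to remove, no element is assigned more than $d$ times, and any collection of these replacements can be performed together. For constant $d$ they obtain approximation ratios of $1/(d+\delta)$ for monotone submodular objectives and $2/(d+1+\delta)$ for linear ones.

Matroids enter their framework only when they are strongly base orderable. They observe that the cycle matroid of $K_4$ is not a 1-exchange system, and they ask for a uniform treatment of exchange systems and matroid intersections. The simplest such treatment would show that every matroid is a $d$-exchange system for a moderate $d$. Failing that, one could hope to prove this for the small exchanges that the algorithms perform.

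We determine how far both approaches can go, by constructing hard matroids and proving that no matroid is much harder. Our lower bounds concern the reach of the exchange property. They are not hardness of approximation results.

### 1.1 Our Results

Let $\kappa_p(k,r)$ be the least $d$ such that every intersection of $k$ matroids having rank at most $r$ satisfies the $d$-exchange property for exchanges that add at most $p$ elements (Definition 1). The definition of [6] is the case $p=\infty$. The analysis of their first algorithm needs only its search depth $p$, and that of their second needs only $p=d$. Table 1 lists our bounds.

**Table 1.** Bounds on $\kappa_p(k,r)$ for fixed $k\ge1$ and $r\to\infty$. Each lower bound is attained by one matroid on $2r$ elements. Throughout, $\log$ has base 2.

| Added elements | Lower bound | Upper bound |
|---|---|---|
| $p=2$ | trivial | $O(\log^2 r)$ |
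| fixed $p\ge3$ | $\Omega(r^{1-1/(p-1)}/\log^2 r)$ | $O(r^{1-1/(p-1)}\log^2 r)$ |
| $\lceil\log r\rceil\le p\le\infty$ | $(\ln2-o(1))\,r/\log r$ | $(1+o(1))\,r/\log r$ |

Thus a polylogarithmic parameter always suffices for pairs, while triples can already require about $\sqrt r$.

The last upper bound rests on a theorem about random restrictions (Theorem 4). Take two disjoint independent $r$-sets in any matroid, and sample slightly fewer than $r$ of their elements. With high probability, a graph of *polylogarithmic* degree has an edge inside every circuit of the sample.

### 1.2 Related Work

Brualdi's bijective exchange theorem [4] gives $\kappa_1(1,r)=1$. The multiple exchange property [9], applied to half of a base, gives $\kappa_\infty(1,r)\le\lceil r/2\rceil$. We know of no earlier sublinear bound. Bijections that support exchanges of bounded size were studied by Bonin and Savitsky [3], and further exchange properties were recently found by Oki and Schwarcz [13].

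The closest work is that of Bérczi and Schwarcz [2], who introduced the problem of covering the circuits in the union of two bases by a graph. We use their formulation. They showed that a path suffices for graphic matroids, paving matroids and spikes, and that an alternating 2-regular graph always covers the fundamental circuits. The property they call (R+), which they proposed for all matroids, would give $\kappa_\infty(1,r)\le2$. Our lower bounds rule this out.

Ward [14] improved the submodular guarantee for exchange systems. Algorithms for general matroid intersections rely on other exchange properties [7, 12], and the asymptotically optimal oracle ratio for linear objectives was recently determined [15].

We borrow several ideas. Our hard matroids are instances of the truncation construction of Balcan and Harvey [1]. Section 4.1 uses random sampling as in the bound of Katz and Trevisan [11] for locally decodable codes, and the exponent $1-1/(p-1)$ also arises for locally correctable spanoids [5]. Section 4.2 compares the forward and backward views of a random process, as in the sampling lemmas of [8, 10].

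**Organization.** Section 2 gives definitions and restates the problem in terms of graphs. Section 3 constructs the hard matroids. Section 4 proves the upper bounds, and Section 5 lists open questions.

## 2 Preliminaries

The *rank* of an independence system is the largest size of an independent set. We write $\operatorname{rk}$ and $\operatorname{cl}$ for matroid rank and closure. We assume throughout that $r$ is sufficiently large in terms of the fixed parameters.

**Definition 1.** *An independence system $(\mathcal N,\mathcal I)$ is a $(d,p)$-exchange system if for all $S,T\in\mathcal I$ there are sets $Y_e\subseteq S\setminus T$, for $e\in T\setminus S$, such that:*

- (K1) *each $Y_e$ has at most $d$ elements;*
- (K2) *each element of $S\setminus T$ lies in $Y_e$ for at most $d$ choices of $e$;*
- (K3) *$(S\setminus\bigcup_{e\in T'}Y_e)\cup T'\in\mathcal I$ whenever $T'\subseteq T\setminus S$ and $|T'|\le p$.*

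**Definition 2.** *An $r$-pair $(M,A,B)$ is a matroid $M$ whose ground set is partitioned into independent sets $A$ and $B$ of size $r$. A bipartite graph between $A$ and $B$ hits a set if the set contains both ends of an edge. The graph is a $p$-cover if it hits every circuit $C$ with $|C\cap A|\le p$.*

All graphs below are bipartite between $A$ and $B$, and the *degree* of a graph is its maximum degree. Every circuit of an $r$-pair meets both sides.

**Lemma 1.** *(a) If $(M,A,B)$ is an $r$-pair and $M$ is a $(d,p)$-exchange system, then the pair has a $p$-cover of degree at most $d$.*

*(b) If every collection of $k$ $r$-pairs with the same sides has a common $p$-cover of degree at most $d$, then $\kappa_p(k,r)\le d$.*

*Proof.* For (a), take $T=A$ and $S=B$, and join each $e\in A$ to $Y_e$. A set $C$ that is not hit and has $|C\cap A|\le p$ is independent, by (K3) with $T'=C\cap A$.

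For (b), let $S,T$ be independent in all $k$ matroids. In each matroid, contract $S\cap T$ and restrict to $S\triangle T$. Pad $T\setminus S$ and $S\setminus T$ with new coloops to obtain sides $A$ and $B$ of size $r$. Let $Y_e$ be the set of neighbors of $e$ in $S\setminus T$ in a common cover. Then (K1) and (K2) hold. After removing $S\cap T$, the set in (K3) is not hit and has at most $p$ elements in $A$. It therefore contains no circuit of any of the contracted matroids. ∎

We also need a standard martingale bound.

**Lemma 2.** *Let $\chi_1,\dots,\chi_n$ be $0/1$ variables adapted to a filtration $(\mathcal F_i)$, and let $\mu_i=\mathbb E[\chi_i\mid\mathcal F_{i-1}]$. For $0<\eta\le1$ and $x>0$, each of the inequalities*
$$(1-\eta)\sum\mu_i-x/\eta\ \le\ \sum\chi_i\ \le\ (1+\eta)\sum\mu_i+x/\eta$$
*fails with probability at most $e^{-x}$.*

*Proof.* For $t=\pm\eta$, the variable $\exp(t\sum\chi_i-(e^t-1)\sum\mu_i)$ has expectation at most 1. Apply Markov's inequality and $e^t-1\le t+t^2$. ∎

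## 3 Hard Matroids

We choose so many random sets that no graph of small degree hits them all, and then build a matroid in which they are all dependent. The second step is a special case of the construction of [1], whose short proof we include.

Let $A,B$ be disjoint $r$-sets and let $C_1,\dots,C_n\subseteq A\cup B$. For $J\subseteq[n]$, write $C(J)=\bigcup_{i\in J}C_i$ and $g(J)=|C(J)|-|J|$.

**Lemma 3.** *Suppose that for an integer $\tau\ge2$:*

- (E1) *$|C(J)\cap A|\ge|J|$ and $|C(J)\cap B|\ge|J|$ whenever $|J|<\tau$;*
- (E2) *$g(J)\ge r$ whenever $\tau\le|J|\le2\tau$.*

*Then there is a matroid on $A\cup B$ in which $A$ and $B$ are bases and every $C_i$ is dependent.*

*Proof.* Call $I$ independent if $|I|\le r$ and $|I\cap C(J)|\le g(J)$ for all $|J|<\tau$. This family is downward closed. It contains $A$ and $B$ by (E1), and it contains no $C_i$.

To verify augmentation, let $I,I'$ be independent with $|I|<|I'|$. The function
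$$f(J)=g(J)-|I\cap C(J)|=|C(J)\setminus I|-|J|$$
is submodular. It is nonnegative for $|J|<\tau$. It is positive for $\tau\le|J|\le2\tau$, by (E2) and $|I|<r$.

Call $J$ *tight* if $|J|<\tau$ and $f(J)=0$. For tight $J_1,J_2$, submodularity gives $f(J_1\cup J_2)\le0$, so $J_1\cup J_2$ is tight. Since $\emptyset$ is tight, some tight set $J^*$ contains all the others. We have $|I'\cap C(J^*)|\le g(J^*)=|I\cap C(J^*)|$, so some $e\in I'\setminus I$ lies outside $C(J^*)$. Then $I\cup\{e\}$ is independent. ∎

For integers $m\ge s\ge2$, generate the $C_i$ independently. Each consists of $s$ uniform draws from $A$ and $m$ uniform draws from $B$, all with replacement. If each $C_i$ has a given property with probability at most $\varphi$, then
$$\Pr[\text{at least }j\text{ of the }C_i\text{ have the property}]\le(en\varphi/j)^j.\tag{1}$$

**Lemma 4.** *If $\tau\le r$ and $e^2(n/r)(\tau/r)^{s-2}\le1/10$, then (E1) fails with probability at most $2/9$.*

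*Proof.* A violation with $|J|=j$ places the $A$-parts, or the $B$-parts, of $j$ sets inside one $j$-element set. By (1), for each side this has probability at most
$$\left(\frac{er}{j}\right)^j\left(\frac{en}{j}\Big(\frac jr\Big)^s\right)^j=\left(e^2\,\frac nr\Big(\frac jr\Big)^{s-2}\right)^j\le10^{-j}.$$
Sum over $j\ge1$ and both sides. ∎

### 3.1 Exchanges of Bounded Size

**Theorem 1.** *For every fixed $p\ge3$, $\kappa_p(1,r)=\Omega(r^{1-1/(p-1)}/\log^2r)$.*

*Proof.* Put $c=4^{-p}/100$ and $\varepsilon=1/\log r$, and take
$$s=p,\qquad \tau=\lceil r^{1-1/(p-1)}\rceil,\qquad n=\lfloor cr\tau\rfloor,\qquad m=\lceil2(r/\tau)\log^2r\rceil.$$
Then $(n/r)(\tau/r)^{p-2}\le2c$, so Lemma 4 applies. Property (E2) follows if every $J$ with $\tau\le j=|J|\le2\tau$ satisfies
$$|C(J)\cap A|>(1+\varepsilon)j\qquad\text{and}\qquad|B\setminus C(J)|<\varepsilon\tau.\tag{2}$$

If the first inequality fails, then $j$ of the $A$-parts lie in a set of size $u=\lfloor(1+\varepsilon)j\rfloor\le2j$. Since $er/j\le r$ and $r^\varepsilon=2$, we have $\binom ru\le(2er/j)^j$. By (1), the probability of this event is at most
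$$\left(2^{p+1}e^2\,\frac nr\Big(\frac jr\Big)^{p-2}\right)^j\le(4^pe^2c)^j\le10^{-j}.$$
The sum over $j\ge\tau$ is $o(1)$.

If the second inequality fails, then some set of $\lceil\varepsilon\tau\rceil$ elements of $B$ is avoided by $\tau$ of the $C_i$. There are at most $r2^\tau$ such sets, and a given $C_i$ avoids a given one with probability at most $e^{-\varepsilon\tau m/r}\le r^{-2}$. By (1), this event has probability at most $r2^\tau r^{-\tau}=o(1)$.

Now let $d=\lfloor r/(2pm)\rfloor=\Theta(\tau/\log^2r)$, and fix a graph of degree at most $d$. The set $C_i\cap A$ has at most $pd$ neighbors, so the graph hits $C_i$ with probability at most $mpd/r\le1/2$. It hits all the $C_i$ with probability at most $2^{-n}$. There are at most $(r+1)^{dr}=2^{o(n)}$ such graphs.

Hence, with positive probability, (E1) and (E2) hold and every graph of degree at most $d$ misses some $C_i$. In the matroid of Lemma 3, that set contains a circuit with at most $p$ elements in $A$. Lemma 1(a) completes the proof. ∎

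### 3.2 Exchanges of Logarithmic Size

**Theorem 2.** *For $\lceil\log r\rceil\le p\le\infty$, $\kappa_p(1,r)\ge(\ln2-o(1))\,r/\log r$.*

*Proof.* Fix $0<\delta<1/4$, put $\varepsilon=\delta/12$, and take
$$s=m=\lceil\log r\rceil,\qquad\tau=\lfloor\varepsilon r\rfloor,\qquad n=\lfloor r^{3-\delta}\rfloor.$$
Lemma 4 applies because $r^2\varepsilon^{s-2}=o(1)$.

If (E2) fails, some set $U$ of size at most $(1+2\varepsilon)r$ contains $\tau$ of the $C_i$. For fixed $U$,
$$\Pr[C_i\subseteq U]=\left(\frac{|U\cap A|\,|U\cap B|}{r^2}\right)^s\le\left(\frac{1+2\varepsilon}2\right)^{2s}\le r^{-2+\delta/2}.$$
By (1), (E2) fails with probability at most $4^r\big(O(r^{-\delta/2})\big)^\tau=o(1)$.

Fix a graph of degree at most $d=(1-2\delta)(\ln2)\,r/\log r$. Let $y$ be the fraction of $B$ having no neighbor in $C_i\cap A$. Then $\mathbb E[y]\ge(1-d/r)^s$. By Jensen's inequality, the graph misses $C_i$ with probability
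$$\mathbb E[y^s]\ge(1-d/r)^{s^2}=r^{-1+2\delta-o(1)}.$$
It therefore hits all the $C_i$ with probability at most $\exp(-r^{2+\delta-o(1)})$. There are only $2^{r^2}$ graphs. As before, Lemmas 3 and 1(a) give $\kappa_p(1,r)>d$. Finally, $\delta$ was arbitrary. ∎

## 4 Covers for Arbitrary Matroids

Fix an $r$-pair $(M,A,B)$. We build covers from two procedures, one for bounded exchanges and one for unrestricted exchanges.

The first procedure takes an order $\sigma=(b_1,\dots,b_r)$ of $B$ and a set $R\subseteq A$. Put $B_j=\{b_1,\dots,b_j\}$. Let $M_j$ be obtained from $M$ by contracting $R\cup B_j$ and keeping the contracted elements as loops. For a nonloop $a\in A$ of $M_j$, let $P_j(a)$ be the intersection of its parallel class with $A$.

> **Procedure 1: Scan$(\sigma,R)$**
>
> For $j=1,\dots,r$, join $b_j$ to each nonloop $a\in A$ of $M_{j-1}$ for which either
>
> 1. $a$ is a loop of $M_j$, or
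> 2. $a$ is a nonloop of $M_j$ and $|P_j(a)|\ge2|P_{j-1}(a)|$.
>
> Output the resulting graph $G(\sigma,R)$.

The second procedure repeatedly removes an element whose remaining circuits can be hit by few edges. Elements that have received many edges are placed in a protected set $H$. Let $L=\lceil\log r\rceil^4$.

**Definition 3.** *For $H\subseteq A\cup B$, a set $W$ is $H$-robust if*
$$v\in\operatorname{cl}\big((W\setminus(D\cup\{v\}))\cup H\big)\tag{3}$$
*for every $v\in W\setminus H$ and every set $D$ of at most $L^7$ elements from the side opposite to $v$.*

Replacing $D$ by $(D\cap W)\setminus H$ does not change (3), so a violation can always be chosen with $D\subseteq W\setminus H$.

> **Procedure 2: Peel$(Z)$**
>
> 1. Set $W\leftarrow Z$.
> 2. While $|W|\ge4L^{10}$, perform the following *stage*.
>    - Set $H\leftarrow\emptyset$ and give every element a counter equal to 0.
>    - While $W$ is not $H$-robust, choose a violation $(v,D)$ of (3) with $D\subseteq W\setminus H$. Join $v$ to all of $D$, delete $v$ from $W$, and increment the counters of $D$. Add to $H$ every element whose counter has reached $4L^{17}$.
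> 3. Join all of $W\cap A$ to all of $W\cap B$, and output the graph.

### 4.1 Analysis of Procedure 1

Let $0<\theta\le1/2$, and let $R$ contain each element of $A$ independently with probability $\theta$. Put $\lambda=1+\log r$, and define
$$F(\sigma,R)=\{b_j:\ b_j\in\operatorname{cl}(R\cup B_{j-1})\}.$$
We first choose the order so that no element of $B$ is overloaded.

**Lemma 5.** *Every $a\in A$ has degree at most $\lambda$ in $G(\sigma,R)$. Moreover, there is a random order $\sigma$, independent of $R$, such that every $b\in B$ satisfies $\mathbb E[\deg b]\le4\lambda$ and $\Pr[b\in F(\sigma,R)]\le2\theta$.*

*Proof.* The set $P_j(a)$ only grows until $a$ becomes a loop. It doubles at most $\log r$ times, which proves the first claim.

Fix $\sigma$ and $h\le r$. A neighbor $a$ of $B_h$ lies in $A\setminus R$, and it is either a loop of $M_h$ or has $|P_h(a)|\ge2$. The rank of $A\setminus R$ in $M_h$ is at least $|A\setminus R|-h$. Each loop accounts for one unit of this deficiency, and a parallel class of size $t\ge2$ accounts for $t-1\ge t/2$ units. So $B_h$ has at most $2h$ neighbors, and at most $2h\lambda$ incident edges.

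By augmentation, there is an $h$-element set $A_0\subseteq A$, not depending on $R$, such that $B_h\cup(A\setminus A_0)$ is independent. Hence
$$|F(\sigma,R)\cap B_h|=|R|+h-\operatorname{rk}(R\cup B_h)\le|R\cap A_0|,$$
which has expectation $\theta h$. It follows that the numbers
$$z_\sigma(b)=\frac{\mathbb E_R[\deg b]}{2\lambda}+\frac{\Pr_R[b\in F(\sigma,R)]}{\theta}$$
satisfy $\sum_{b\in B_h}z_\sigma(b)\le2h$ for every $h$.

Given a probability vector $w$ on $B$, let $\sigma$ list $B$ by nonincreasing weight. Summation by parts gives $\sum_bw_bz_\sigma(b)\le2$. By the minimax theorem, some distribution on orders has $\mathbb E_\sigma[z_\sigma(b)]\le2$ for all $b$. ∎

**Lemma 6.** *Let $\sigma$ be as in Lemma 5 and let $p\ge2$. If $C$ is a circuit with $|C\cap A|\le p$ and $|C\cap B|\le1/(4\theta)$, then $G(\sigma,R)$ hits $C$ with probability at least $\theta^{p-2}/4$.*

*Proof.* Write $C\cap A=\{a_1,\dots,a_s\}$, $X_i=\{a_1,\dots,a_i\}$ and $s'=\max\{s-2,0\}$. With probability at least $1/2$, $C$ avoids $F(\sigma,R)$. We claim that in this case $G(\sigma,R\cup X_i)$ hits $C$ for some $0\le i\le s'$.

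Let $b_j$ be the last element of $C\cap B$ in $\sigma$. Then $b_j\in\operatorname{cl}(X_s\cup B_{j-1})$, whereas $b_j\notin\operatorname{cl}(R\cup B_{j-1})$. Choose the largest $i\le s'$ with $b_j\notin\operatorname{cl}(R\cup X_i\cup B_{j-1})$, and consider the run on $(\sigma,R\cup X_i)$.

In its matroid $M_{j-1}$, the element $b_j$ is a nonloop spanned by a set $Q\subseteq X_s$ of size at most two. Indeed, we may take $Q=\{a_{i+1}\}$ if $i<s'$, and $Q=X_s\setminus X_i$ otherwise. Contracting $b_j$ therefore lowers the rank of $Q$.

If an element of $Q$ becomes a loop at this step, it is joined to $b_j$. Otherwise the rank falls from two to one, so the parallel classes of the two elements of $Q$ merge. The smaller of the two sets $P_{j-1}(\cdot)$ at least doubles, and the corresponding element is joined to $b_j$. This proves the claim.

The set $R\cup X_i$ is distributed as $R$ conditioned on $X_i\subseteq R$, an event of probability $\theta^i$. Consequently,
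$$\frac12\le\sum_{i=0}^{s'}\theta^{-i}\Pr[G(\sigma,R)\text{ hits }C]\le2\theta^{-(p-2)}\Pr[G(\sigma,R)\text{ hits }C].\qquad∎$$

**Theorem 3.** *For fixed $k\ge1$ and fixed $p\ge2$, $\kappa_p(k,r)=O(r^{1-1/(p-1)}\log^2r)$.*

*Proof.* Take $\theta=r^{-1/(p-1)}$, and for $a\in A$ and $b\in B$ set
$$x_{ab}=4\theta^{-(p-2)}\Pr[ab\in G(\sigma,R)]+4\theta.$$
The pairs inside any circuit $C$ with $|C\cap A|\le p$ have total weight at least 1. This follows from Lemma 6 if $|C\cap B|\le1/(4\theta)$, and from the second term otherwise. By Lemma 5, the weight at each vertex is at most
$$16\lambda\theta^{-(p-2)}+4\theta r=O(r^{1-1/(p-1)}\log r).$$

There are at most $(2r+1)^{2p}$ such circuits. To see this, fix $X=C\cap A$. The dual of $M|(B\cup X)$ has rank at most $p$, and $C$ is the complement of one of its hyperplanes. That hyperplane is the closure of at most $p-1$ elements.

Include each edge independently with probability $\min\{1,3p\,x_{ab}\ln r\}$. Each of these circuits is missed with probability at most $r^{-3p}$. By a union bound and the Chernoff bound, with high probability we obtain a $p$-cover of the required degree. For $k$ matroids, take the union of $k$ covers and apply Lemma 1(b). ∎

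### 4.2 Analysis of Procedure 2

A *sample* is the union $Z$ of a uniform $\alpha$-subset of $A$ and an independent uniform $\beta$-subset of $B$, where $\alpha,\beta$ are fixed integers with
$$\alpha+\beta\le(1-1/L)\,r.$$

A union of $H$-robust sets is $H$-robust. Thus $Z$ has a largest $H$-robust subset, denoted $\operatorname{core}_H(Z)$, and this subset is monotone in $Z$. The main step is to show that the cores of a sample are small.

The intuition is as follows. Suppose a core has $u$ elements in $A$ and $v$ in $B$, and add random elements of $A$ to the sample. Seen backward in time, a new element belongs to the core with probability about $u/\alpha$. Seen forward, the independence of $A$ limits this probability to about $v/(r-\alpha)$. So $u/(u+v)$ is at most about $\alpha/r$. Likewise $v/(u+v)$ is at most about $\beta/r$, which contradicts $\alpha+\beta<r$.

**Lemma 7.** *With probability at least $1-r^{-3}$, a sample $Z$ satisfies $|\operatorname{core}_H(Z)|<L^{10}(|H|+1)$ for all $H\subseteq A\cup B$ simultaneously.*

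*Proof.* Put $\eta=L^{-2}$ and $m=\lfloor r/L^5\rfloor$. Starting from $Z_0=Z$, perform $L^3$ rounds. A round consists of $m$ steps that each add a uniform new element of $A$, followed by $m$ such steps for $B$. Let $z_i$ be the element added at step $i$, and let $Z_i$ be the resulting set. Throughout, $|Z_i\cap A|\le\alpha':=\alpha+\eta r<r$, and similarly for $B$.

Fix $H$, and write $h=|H|$ and $W_i=\operatorname{core}_H(Z_i)$. For a step that adds an element of $A$, define
$$\xi_i=\mathbf 1[z_i\in W_i],\qquad\zeta_i=\mathbf 1\big[z_i\in\operatorname{cl}\big((Z_{i-1}\cap A)\cup(W_{i-1}\cap B)\cup H\big)\big].$$
We use three facts about these variables. First,
$$\xi_i\le\zeta_i\quad\text{whenever }|W_i\setminus W_{i-1}|\le L^7.\tag{4}$$
This is immediate if $z_i\in H$ or $z_i\notin W_i$. Otherwise, apply (3) to $W_i$ and $z_i$ with $D=(W_i\setminus W_{i-1})\cap B$.

Second, since $A$ is independent, the closure defining $\zeta_i$ contains at most $|W_{i-1}\cap B|+h$ elements of $A\setminus Z_{i-1}$. Hence
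$$\mathbb E[\zeta_i\mid Z_0,\dots,Z_{i-1}]\le\frac{|W_{i-1}\cap B|+h}{r-\alpha'}.\tag{5}$$

Third, the law of the process is invariant under permutations of $A$. Given $Z_i,Z_{i+1},\dots$, the element $z_i$ is therefore uniform in $Z_i\cap A$, and so
$$\mathbb E[\xi_i\mid Z_i,Z_{i+1},\dots]\ge\frac{|W_i\cap A|}{\alpha'}.\tag{6}$$

In each round, apply Lemma 2 with $x=(h+1)L$ to the steps for $A$. Use the upper bound for the $\zeta_i$ in forward time, and the lower bound for the $\xi_i$ in reverse time. Do the same with the sides exchanged. The probability that any of these inequalities fails, for any $H$, is at most
$$\sum_{h\ge0}(2r)^h\cdot4L^3e^{-(h+1)L}\le r^{-3}.$$

Assume that they all hold, and that $|W_0|\ge L^{10}(h+1)$ for some $H$. Since $(1+\eta)^{L^3}\ge2^L>2r$, there is a round during which the core grows by a factor of at most $1+\eta$. At the start of this round, let the core have $u$ elements in $A$ and $v$ in $B$, and put $w=u+v\ge L^{10}(h+1)$.

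We have $h\le\eta w$ and $x/\eta\le w/L^7$. Also, at most $w/L^7$ steps of the round violate the condition in (4). Combining (4), (5) and (6) with the concentration inequalities gives
$$(1-\eta)\frac{mu}{\alpha'}\le(1+\eta)\frac{m(v+2\eta w)}{r-\alpha'}+\frac{3w}{L^7}.$$
Multiply by $\alpha'(r-\alpha')/(mr)$, which is at most $2L^5$. With $\gamma=\alpha'/r$, we get
$$(1-\eta)(1-\gamma)u\le(1+\eta)\gamma(v+2\eta w)+6\eta w.$$
Thus $(1-\gamma)u\le\gamma v+11\eta w$, that is, $u\le(\alpha/r+12\eta)w$.

The steps for $B$ in the same round give $v\le(\beta/r+12\eta)w$. Adding the two bounds yields $1\le1-1/L+24/L^2$, which is false for $L>24$. ∎

**Theorem 4.** *Let $Z$ be a sample from any $r$-pair, with $r$ sufficiently large. With probability at least $1-r^{-3}$, Procedure 2 terminates with a graph of degree at most $L^{18}$ that hits every circuit contained in $Z$.*

*Proof.* Assume the conclusion of Lemma 7, and consider a stage that begins with $|W|=t\ge4L^{10}$. It makes at most $tL^7$ counter increments, so it ends with $|H|\le t/(4L^{10})$. At that point $W$ is an $H$-robust subset of $Z$. Hence
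$$|W|<L^{10}(|H|+1)\le t/4+L^{10}\le t/2,$$
and there are at most $\log r$ stages.

A vertex receives at most $L^7$ edges when it is deleted, at most $4L^{17}$ other edges per stage, and at most $4L^{10}$ edges in the last step. The total is at most $L^{18}$.

Let $C\subseteq Z$ be a circuit. If no element of $C$ is deleted, the last step hits it. Otherwise, let $v$ be its first deleted element, chosen together with $D$. At that moment $C\subseteq W$. If $C$ avoided $D$, then (3) would hold, because $C\setminus\{v\}$ spans $v$. So $C$ contains an edge between $v$ and $D$. ∎

It remains to find a sparse graph that confines all the circuits it misses to a small number of samples.

**Theorem 5.** *For fixed $k\ge1$, $\kappa_\infty(k,r)\le(1+o(1))\,r/\log r$.*

*Proof.* Consider $k$ $r$-pairs with sides $A$ and $B$. Let
$$q=\lfloor\log r-19\log L\rfloor=(1-o(1))\log r.$$
Independently and uniformly partition $A$ into $A^1,\dots,A^q$ and $B$ into $B^1,\dots,B^q$, with prescribed sizes $|A^i|=|B^i|\in\{\lfloor r/q\rfloor,\lceil r/q\rceil\}$. Mark $\lceil r/L\rceil$ uniformly chosen elements in each part, and let $A'$ and $B'$ be the marked sets.

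Let $G_0$ join all of $A^i$ to all of $B^i$ for each $i$, and all of $A'$ to all of $B'$. Suppose that $G_0$ misses a circuit $C$ of one of the matroids, and let $I=\{i:C\cap A^i\ne\emptyset\}$. Then
$$C\subseteq U_I:=\bigcup_{i\in I}A^i\cup\bigcup_{i\notin I}B^i.$$
Since $C$ meets both sides, $I$ is a nonempty proper subset of $[q]$. Moreover, $C$ avoids $A'$ or $B'$, so it lies in $U_I\setminus A'$ or in $U_I\setminus B'$.

For each fixed nonempty proper $I$, both of these sets are samples. Indeed, $|U_I|=r$, and each deletion removes at least $r/L$ elements. Their two sides have fixed sizes, and are independent and uniform by symmetry.

There are at most $2^{q+1}\le2r/L^{19}$ such samples. By a union bound, for some choice of partitions and marks, the conclusion of Theorem 4 holds for all of them in all $k$ matroids. Add the resulting graphs to $G_0$. This gives a common $\infty$-cover of degree at most
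$$\lceil r/q\rceil+q\lceil r/L\rceil+k\cdot\frac{2r}{L^{19}}\cdot L^{18}=(1+o(1))\frac r{\log r}.$$
Lemma 1(b) completes the proof. ∎

Since $\kappa_p(k,r)$ is nondecreasing in $p$ and $k$, Theorems 1, 2, 3 and 5 give all of Table 1. In particular, we obtain the following.

**Corollary 1.** *For fixed $k\ge1$, the least $d$ for which all rank-$r$ intersections of $k$ matroids are $d$-exchange systems is $\Theta(r/\log r)$.*

## 5 Open Questions

The leading constant in Corollary 1 remains undetermined between $\ln2$ and $1$. For fixed $p$, logarithmic factors separate our bounds, and we do not know whether $\kappa_2(1,r)$ is bounded by an absolute constant. Finally, our upper bounds apply to all matroids, but we have not shown that the matroids of Section 3 are representable. It would be interesting to determine the corresponding growth rates over a given field.
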